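# The Exact Robustness Threshold of Convex Expected Residual Models for Stochastic Affine Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The expected residual (ER) model built on the D-gap function is convex for stochastic affine variational inequalities whose matrices satisfy $\|u\|^2+\|Mu\|^2\le 2\alpha\langle u,Mu\rangle$, where $\alpha>1$. Its growth is quadratic, so it reacts to outlying scenarios as a mean does. We determine how far this can be improved without losing convexity on that class, among all residuals that depend only on a point and the value of the mapping there. Let $\gamma=\sqrt{(\alpha-1)/(\alpha+1)}$, and let the feasible set be closed, convex and not affine. A convex residual equivalent to the $p$-th power of the natural residual exists if and only if $p>1+\gamma$. For $1+\gamma<p\le2$ we construct one with the best possible constant, using Burkholder's function from martingale theory. With no assumption on growth, a convex ER model whose solutions are controlled by the $\tau$-th moment of the scenario solutions exists if $\tau>\gamma$ and does not exist if $\tau<\gamma$. In dimension one it does not exist for $\tau=\gamma$ either. We apply the results to traffic equilibrium with symmetric positive definite affine link costs.

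**Key words:** *stochastic affine variational inequality problem, expected residual method, convexity, robustness, Burkholder function, traffic equilibrium problem*

**Mathematics Subject Classification:** *90C33, 90C15, 90C25, 90B20*

## 1 Introduction

Let $S\subseteq R^n$ be nonempty, closed and convex, and let $G(x)=Mx+q$. The affine variational inequality problem (AVIP) asks for $x\in S$ with $\langle G(x),y-x\rangle\ge0$ for all $y\in S$. Equivalently, $R(x,G(x))=0$, where
$$R(x,v)=x-P_S(x-v)$$
is the natural residual and $P_S$ is the Euclidean projection. In the stochastic problem (SAVIP), the data $M$, $q$ and possibly $S$ depend on a scenario $\omega$. The expected residual (ER) method of Chen and Fukushima [6] chooses one point for all scenarios by solving
$$\min\ E[\psi(x,G(x,\omega))]\quad\text{s.t. } x\in X. \tag{1.1}$$

Unless stated otherwise, $X$ is a fixed closed convex set containing $S$. A *residual* for $S$ is a function $\psi:R^n\times R^n\to R$ that, on $X\times R^n$, is nonnegative and vanishes exactly where $R$ does. Thus a residual sees only $x$ and the value $G(x)$. This covers the residuals given by the "min", Fischer–Burmeister, regularized gap and D-gap functions. It excludes the distance to the solution, which requires solving the scenario.

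One wants (1.1) to be globally solvable and to have robust solutions. For the first aim, Agdeppa, Yamashita and Fukushima [1] extended a result of Peng [13]. They proved that the D-gap function with parameter $\alpha>1$ gives a convex model when all the matrices lie in
$$\mathcal M_\alpha=\{M \mid \|u\|^2+\|Mu\|^2\le2\alpha\langle u,Mu\rangle\ \ \forall u\in R^n\}.$$
Every bounded, uniformly positive definite family lies in some $\mathcal M_\alpha$. Further convex models based on gap functions appear in [7, 8]. For the second aim, Chen, Zhang and Fukushima [9] used error bounds to relate ER solutions to the scenario solutions. These convex models all grow quadratically, which limits their robustness.

**Example 1.1.** Let $S=R_+$ and $G(x,\omega)=x-c(\omega)$, where $c=T>0$ with probability $1-\epsilon$ and $c=2T$ with probability $\epsilon$. For small $\epsilon$, the D-gap model returns the mean $T+\epsilon T$. The model with $\psi=|R|$ ignores the outlier and returns $T$. However, $|R|$ loses convexity when the slope changes: $|\min(x,2x-1)|$ has a concave kink at $x=1$.

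To our knowledge, it has not been determined how robust a convex ER model can be. To state the question, fix $\alpha>1$ and put
$$\gamma=\sqrt{\frac{\alpha-1}{\alpha+1}},\qquad \lambda=\frac{1+\gamma}{1-\gamma}.$$
Each AVIP with $M\in\mathcal M_\alpha$ has a unique solution $x^*$ [10]. We use the following terms for a residual $\psi$.

- It is *$\alpha$-convex* if $x\mapsto\psi(x,Mx+q)$ is convex for all $M\in\mathcal M_\alpha$ and $q\in R^n$.
- It has *order $p>0$ and distortion $D$* if $c\|R\|^p\le\psi\le cD\|R\|^p$ on $X\times R^n$ for some $c>0$.
- It is *$\tau$-robust*, where $\tau>0$, if there is a constant $K$ with the following property. For every finitely supported distribution on $\mathcal M_\alpha\times R^n$, problem (1.1) is solvable and each solution $\hat x$ satisfies
$$\|\hat x-x_0\|^\tau\le K\,E\|x^*(\omega)-x_0\|^\tau\quad\forall x_0\in X. \tag{1.2}$$

Under (1.2), outliers of probability $\epsilon$ at distance $T$ from a common solution move the answer by at most $(K\epsilon)^{1/\tau}T$. Smaller $\tau$ is better. The mean satisfies (1.2) for $\tau=1$, and the median on the line satisfies it for every $\tau>0$.

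We prove the following for every $S$ that is not affine.

1. An $\alpha$-convex residual of order $p$ exists if and only if $p>1+\gamma$. For $1+\gamma<p\le2$, the least distortion is
$$D_p=\frac1{1+\gamma}\left(\frac{p-1}{p-1-\gamma}\right)^{p-1},$$
whatever the dimension and the shape of $S$ (Theorems 2.3 and 4.3).
2. An $\alpha$-convex $\tau$-robust residual exists if $\tau>\gamma$. None exists if $\tau<\gamma$, or if $\tau=\gamma$ and $n=1$ (Theorems 3.1 and 4.4).

Hence convexity and $\tau$-robustness can be combined for all feasible sets exactly when $\tau>\gamma$. Since $\gamma<1$, the D-gap model is never optimal in this sense.

The main observation is that $M\in\mathcal M_\alpha$ is equivalent to
$$\|u-Mu\|\le\gamma\|u+Mu\|\quad\forall u\in R^n. \tag{1.3}$$
This is the differential subordination condition of Burkholder [4, 5]. We insert his special function into a supremum of the kind introduced by Fitzpatrick [12]. The lower bounds adapt the staircase laminates of Faraco [11]. The number $1+\gamma=2\lambda/(\lambda+1)$ is also the critical exponent for planar elliptic equations [2]. These tools are known. The residual built from them and the consequences for variational inequalities are, as far as we know, new.

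Section 2 constructs the residual, and Section 3 studies the resulting ER model. Section 4 proves optimality and treats general growth rates and nonconvex models. Section 5 deals with traffic equilibrium, and Section 6 concludes.

## 2 A Convex Residual of Subquadratic Order for AVIP

We begin with a form of the usual error bound.

**Lemma 2.1.** *Let $M\in\mathcal M_\alpha$. Then for all $x,x'\in R^n$,*
$$\lambda^{-1}\|x-x'\|\le\|R(x,G(x))-R(x',G(x'))\|\le\lambda\|x-x'\|.$$

*Proof.* We have $2R(x,v)=(x+v)-N(x-v)$, where $N=2P_S-I$ is nonexpansive. Put $u=x-x'$. By (1.3), twice the difference of the residuals lies within distance $\gamma\|u+Mu\|$ of $u+Mu$. So does $2u$. Hence both vectors have norms between $(1-\gamma)\|u+Mu\|$ and $(1+\gamma)\|u+Mu\|$. □

For $1<p\le2$, Burkholder's function is, up to a constant factor,
$$U(a,b)=(a-(p-1)b)(a+b)^{p-1},\qquad a,b\ge0.$$
The next lemma is due to Burkholder [5]. For completeness we give a proof, following the argument in [3].

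**Lemma 2.2.** *Let $\xi,h$ and $\eta,k$ be vectors in two Euclidean spaces, with $\|k\|\le\|h\|$. Then $t\mapsto U(\|\xi+th\|,\|\eta+tk\|)$ is convex on $R$.*

*Proof.* Write $a=\|\xi+th\|$ and $b=\|\eta+tk\|$. The function $a^2-b^2$ is a convex quadratic in $t$, which settles $p=2$.

Let $p<2$. For $s>0$, set $L_s=a^2-b^2$ if $a+b\le s$, and $L_s=2sa-s^2$ otherwise. Both expressions are convex in $t$. The set $\{t\mid a+b\le s\}$ is a closed interval. On it, the first expression exceeds the second by $(s-a)^2-b^2\ge0$, and this difference vanishes at the endpoints. Thus $L_s$ is continuous in $t$, and its slope can only increase across an endpoint. So $L_s$ is convex in $t$.

Splitting the integral at $s=a+b$ gives
$$\int_0^\infty s^{p-3}L_s\,ds=\frac{2a(a+b)^{p-1}}{p-1}-\frac{(a+b)^p}{p}+\frac{(a-b)(a+b)^{p-1}}{2-p}=\frac{2U(a,b)}{p(p-1)(2-p)}.$$
The assertion follows. □

For $y\in S$ and $z\in R^n$, let $\varepsilon(y,z)=\sup_{y'\in S}\langle z,y-y'\rangle\ge0$. Let $\mathcal Z$ be the set of pairs $(y,z)$ for which this is finite. Define
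$$\ell_+=\tfrac12\|(x-y)+(v-z)\|,\qquad \ell_-=\Big(\tfrac14\|(x-y)-(v-z)\|^2+\varepsilon(y,z)\Big)^{1/2},$$
and
$$\psi_p(x,v)=\sup_{(y,z)\in\mathcal Z}U(\ell_+,\ell_-/\gamma). \tag{2.1}$$

**Theorem 2.3.** *Let $S$ be nonempty, closed and convex, and let $1+\gamma<p\le2$. Then $\psi_p$ is $\alpha$-convex, and*
$$\|R(x,v)\|^p\le\psi_p(x,v)\le D_p\|R(x,v)\|^p\quad\forall x,v\in R^n.$$

*Proof.* Fix $(y,z)\in\mathcal Z$, and let $(x,v)$ move along a line with direction $(u,Mu)$, where $M\in\mathcal M_\alpha$. Then $\ell_+$ is the norm of a vector moving with velocity $(u+Mu)/2$. Likewise, $\ell_-/\gamma$ is the norm of a vector in $R^{n+1}$ moving with velocity $((u-Mu)/(2\gamma),0)$. By (1.3) and Lemma 2.2, $U(\ell_+,\ell_-/\gamma)$ is convex along the line. Hence so is the supremum.

Now fix $(x,v)$, and write $R=R(x,v)$, $y^0=x-R$ and $z^0=v-R$. Since $y^0=P_S(x-v)$ and $y^0-z^0=x-v$, we have $\varepsilon(y^0,z^0)=0$. This pair gives $\ell_+=\|R\|$ and $\ell_-=0$, which proves the lower bound.

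For any $(y,z)\in\mathcal Z$,
$$\langle y^0-y,z^0-z\rangle=\langle z^0,y^0-y\rangle+\langle z,y-y^0\rangle\le\varepsilon(y,z).$$
Also $(y^0-y)-(z^0-z)=(x-y)-(v-z)$. Therefore $\frac14\|(y^0-y)+(z^0-z)\|^2\le\ell_-^2$, and the triangle inequality yields
$$\ell_+\le\|R\|+\ell_-. \tag{2.2}$$
Put $t=\gamma\ell_++\ell_-$. From the identity
$$(1+\gamma)(\gamma\ell_+-(p-1)\ell_-)=p\gamma(\ell_+-\ell_-)-(p-1-\gamma)t$$
and (2.2), we obtain
$$(1+\gamma)\gamma^p\,U(\ell_+,\ell_-/\gamma)\le p\gamma\|R\|t^{p-1}-(p-1-\gamma)t^p.$$
The right side is maximized at $t_0=(p-1)\gamma\|R\|/(p-1-\gamma)$, where it equals $\gamma\|R\|t_0^{p-1}$. This is the upper bound. □

The maximization in (2.1) is not concave, but it reduces to a one-parameter family of concave problems. For $0<s<1$, let $h_s=\sup_{\mathcal Z}(s\ell_+^2-\ell_-^2)$. Expanding the squares gives
$$h_s(x,v)=\sup_{y\in S,\ z\in R^n}\Big\{\langle v,x-y\rangle+\inf_{y'\in S}\langle z,y'-x\rangle-\frac{1-s}{4}\|x+v-y-z\|^2\Big\}.$$
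For polyhedral $S$, dualizing the inner linear program turns this into one convex quadratic program. For $S=R^n_+$, maximizing coordinatewise gives
$$h_s=\sum_i\Big\{x_iv_i-\frac{1-s}4\Big[(x_i+v_i)^2-\Big(x_i+v_i-\frac{2\min(x_i,v_i)}{1-s}\Big)_+^2\Big]\Big\}.$$

**Proposition 2.4.** *We have $\psi_2=h_{\gamma^2}/\gamma^2$. For $1+\gamma<p<2$,*
$$\psi_p^{2/p}=\frac{p-1}{\gamma^2}\sup_{0\le\theta\le1/(p-1)}w(\theta)\,h_{s(\theta)},$$
*where*
$$w(\theta)=\Big(\frac{1-(p-1)\theta}{1+\theta}\Big)^{(2-p)/p},\qquad s(\theta)=\frac{\gamma^2(1+(2-p)\theta)}{p-1}\le\frac{\gamma^2}{(p-1)^2}<1.$$

*Proof.* The case $p=2$ is immediate. For $p<2$, put
$$Q_\theta(a,b)=w(\theta)\big[(1+(2-p)\theta)a^2-(p-1)b^2\big].$$
Differentiation gives
$$\frac{\partial}{\partial\theta}Q_\theta(1,b)=\frac{(2-p)(p-1)w(\theta)(b^2-\theta^2)}{(1+\theta)(1-(p-1)\theta)}.$$
So the maximum over $\theta$ is attained at $\min\{b,1/(p-1)\}$, and it equals $U(1,b)_+^{2/p}$. By homogeneity, $\max_\theta Q_\theta(a,b)=U(a,b)_+^{2/p}$ for $a>0$. Both sides vanish for $a=0$. Now substitute $(a,b)=(\ell_+,\ell_-/\gamma)$ and exchange the suprema. □

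**Remark 2.5.** The function $w$ decreases from $1$ to $0$, while $h_{s(\theta)}$ is nondecreasing in $\theta$. By (2.2), $h_s\le\frac{s}{1-s}\|R\|^2$. Hence the grid defined by $w(\theta_j)=j/N$ evaluates $\psi_p$ with relative error $O(1/N)$, with a constant depending only on $p$ and $\gamma$.

For $S=R^n_+$ and $x\ge0$, the explicit formula shows that $\psi_2$ is $\alpha/(\alpha-1)$ times the D-gap function of [1].

## 3 ER Models for SAVIP and Their Robustness

In this section $S(\omega)$ may be random, and $X$ is any nonempty closed convex set. Let $r(x,\omega)=\psi_p(x,G(x,\omega))$, formed with $S(\omega)$. We assume that $r(x,\cdot)$ and $x^*(\cdot)$ are measurable. For a reference point $x_0\in X$, consider
$$\text{ER-}p\qquad\min\ E[r(x,\omega)-r(x_0,\omega)]\quad\text{s.t. }x\in X.$$
Subtracting $r(x_0,\omega)$ lowers the integrability required. The choice of $x_0$ changes the objective only by a constant.

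**Theorem 3.1.** *Let $M(\omega)\in\mathcal M_\alpha$, and let $S(\omega)$ be nonempty, closed and convex, for all $\omega$. Let $\gamma<\tau\le1$ and $p=1+\tau$, and suppose that $E\|x^*(\omega)\|^\tau<\infty$.*

(a) *The objective of ER-$p$ is finite, convex and coercive.*

(b) *Every solution satisfies (1.2) with $K=20D_p\lambda^{2p}$.*

(c) *With probability one, the solutions of the sample average problems formed from independent samples are bounded, and their cluster points solve ER-$p$.*

*Proof.* Fix $\omega$, and let $d(x)=\|x-x^*(\omega)\|$ and $f=\lambda^pr(\cdot,\omega)$. By Lemma 2.1 and Theorem 2.3, $f$ is convex and
$$d^p\le f\le Cd^p,\qquad C=D_p\lambda^{2p}\ge1.$$
If $d(x)>0$ and $0\ne\xi\in\partial f(x)$, then
$$\|\xi\|d(x)\le f\big(x+d(x)\xi/\|\xi\|\big)\le C(2d(x))^p.$$
So at every point $x$, the function $f$ has a subgradient of norm at most $4Cd(x)^\tau$.

Put $t=\|x-x_0\|$ and $d_0=d(x_0)$. We claim that
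$$\tfrac14t^p-5Cd_0^\tau t\le f(x)-f(x_0)\le4C(d_0+t)^\tau t. \tag{3.1}$$
The right inequality follows from the subgradient bound at $x$. For the left one there are two cases.

- If $t\ge4C^{1/p}d_0$, then $f(x)\ge(3t/4)^p\ge\frac9{16}t^p$ and $f(x_0)\le(t/4)^p\le\frac14t^p$.
- Otherwise $\frac14t^p\le Cd_0^\tau t$, and the subgradient bound at $x_0$ gives $f(x)-f(x_0)\ge-4Cd_0^\tau t$.

This proves (3.1), and taking expectations gives (a). At a solution, the expectation of the middle term is nonpositive. Hence $t^\tau\le20C\,E[d_0^\tau]$, which is (b).

For (c), apply (b) to the empirical distributions. The strong law of large numbers then gives boundedness. It also gives convergence of the objectives on a countable dense set. By convexity, the convergence is locally uniform [14, Theorem 10.8], so cluster points are solutions. □

In particular, $\psi_{1+\tau}$ is $\tau$-robust for $\gamma<\tau\le1$. By Jensen's inequality, $\psi_2$ is $\tau$-robust for all $\tau>1$. Note that for $\tau<1$ the theorem covers Cauchy-distributed $q$ with a fixed $S$, where even the mean of $q$ does not exist.

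## 4 Optimality of the Threshold

We return to a fixed $S\subseteq X$. If $S$ is affine, then $R(x,G(x))$ is affine in $x$ and its norm is convex, so there is no obstruction. Every other set contains the same one-dimensional configuration.

**Lemma 4.1.** *If $S$ is not affine, there are $\bar y\in S$, a unit vector $e$ and $\rho>0$ such that $P_S(\bar y+te)=\bar y+t_+e$ for all $t\le\rho$.*

*Proof.* Take $c$ in the relative interior of $S$, and let $\bar y$ be a nearest point to $c$ on the relative boundary. Put $\rho=\|c-\bar y\|$ and $e=(c-\bar y)/\rho$. The ball in the affine hull of $S$ with center $c$ and radius $\rho$ lies in $S$. Within that hull, a supporting hyperplane of $S$ at $\bar y$ also supports the ball. Hence $\langle e,y-\bar y\rangle\ge0$ for all $y\in S$, and the formula follows. □

For an $\alpha$-convex residual $\psi$, define
$$\phi(a,b)=\psi(\bar y+ae,be),\qquad g(t)=\phi(t,t).$$
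For $0\le a\le\rho$ and $b\ge0$, we have $R(\bar y+ae,be)=\min(a,b)e$. Since $\lambda^{\pm1}I\in\mathcal M_\alpha$, the function $\phi$ is convex along the directions
$$e_1=(1+\gamma,1-\gamma),\qquad e_2=(1-\gamma,1+\gamma).$$
For $0\le\sigma<1$, write $\sigma'=1-(1-\sigma)/\lambda$, so that $\sigma<\sigma'<1$.

**Lemma 4.2.** *Let $\sigma_1,\sigma_2\in[0,1)$ and $\kappa_1,\kappa_2\ge0$. Suppose that for all $0<t\le\rho$,*
$$\phi(\sigma_1t,\sigma_1't)\le\kappa_1g(t),\qquad\phi(\sigma_2't,\sigma_2t)\le\kappa_2g(t).$$
*Then $g(t)/t^\nu$ is nondecreasing on $(0,\rho]$, where*
$$\nu=\frac{1+\gamma}2\left(\frac{1-\kappa_1}{1-\sigma_1}+\frac{1-\kappa_2}{1-\sigma_2}\right).$$

*Proof.* Let $\theta_i=(1-\sigma_i)/(1+\gamma)$. The two points in the hypothesis are $(t,t)-\theta_ite_i$ for $i=1,2$. For small $\delta>0$ and $T=(1+2\delta)t\le\rho$, consider
$$Z=(t,t)+\delta te_2=(T,T)-\delta te_1.$$
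The point $(t,t)$ lies between $(t,t)-\theta_2te_2$ and $Z$. The point $Z$ lies between $(T,T)-\theta_1Te_1$ and $(T,T)$. Convexity along these two segments gives
$$g(t)\Big(1+\delta\,\frac{1-\kappa_2}{\theta_2}\Big)\le\phi(Z)\le g(T)\Big(1-\frac{\delta}{1+2\delta}\,\frac{1-\kappa_1}{\theta_1}\Big).$$
Thus $g((1+2\delta)t)\ge(1+2\nu\delta+O(\delta^2))g(t)$, uniformly in $t$. Given $0<t_1<t_2\le\rho$, iterate this $N$ times with $(1+2\delta)^N=t_2/t_1$. Letting $N\to\infty$ yields $g(t_2)\ge(t_2/t_1)^\nu g(t_1)$. □

Every residual vanishes where $\min(a,b)=0$, so we may always take $\sigma_i=\kappa_i=0$. Consequently, for every $\alpha$-convex residual,
$$g(t)/t^{1+\gamma}\ \text{ is nondecreasing on }(0,\rho]. \tag{4.1}$$

**Theorem 4.3.** *Suppose that $S$ is not affine. An $\alpha$-convex residual of order $p$ exists if and only if $p>1+\gamma$. For $1+\gamma<p\le2$, the least distortion is $D_p$.*

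*Proof.* Existence follows from Theorem 2.3, using $\psi_2^{p/2}$ when $p>2$.

Conversely, normalize so that $\|R\|^p\le\psi\le D\|R\|^p$. For $0<\sigma<1$, Lemma 4.2 applies with $\sigma_i=\sigma$ and $\kappa_i=D\sigma^p$. Since $g(t)\ge t^p$, letting $t\to0$ shows that $\nu\le p$. This inequality reads
$$D\ge\frac{1+\gamma-p+p\sigma}{(1+\gamma)\sigma^p}.$$
If $p\le1+\gamma$, the right side tends to infinity as $\sigma\to0$, which is impossible. If $p>1+\gamma$, the choice $\sigma=(p-1-\gamma)/(p-1)$ gives $D\ge D_p$. □

The next theorem makes no assumption on the growth of the residual.

**Theorem 4.4.** *Suppose that $S$ is not affine and has an $\alpha$-convex $\tau$-robust residual. Then $\tau\ge\gamma$. If $n=1$, then $\tau>\gamma$.*

*Proof.* Let $f$ and $\tilde f$ be the residuals, as functions of $x$, of two scenarios whose solutions are at distance $d$. Let $\eta>0$. Applying (1.2) with $x_0$ equal to the solution of the first scenario gives:

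$(*)$ Every minimizer of $f+\eta\tilde f$ on $X$ is within $(K\eta)^{1/\tau}d$ of that solution.

*Step 1: a lower bound on $g$.* Take $f_0(x)=\psi(x,x-\bar y)$ and $f_1(x)=\psi(x,x-\bar y-\rho e)$. Their solutions are $\bar y$ and $\bar y+\rho e$. Put $m=f_1(\bar y)/\rho>0$. By convexity,
$$f_1(\bar y+te)\le f_1(\bar y)-mt\qquad(0<t\le\rho).$$
Fix $\xi\in\partial f_1(\bar y)$, which is nonzero.

Given $t\in(0,\rho]$, let $\eta=2g(t)/(mt)>0$, and let $\hat x$ minimize $f_0+\eta f_1$ on $X$. Comparing $\hat x$ with $\bar y+te$ and using $f_0(\hat x)\ge0$, we get
$$\eta\big(f_1(\bar y)-\|\xi\|\,\|\hat x-\bar y\|\big)\le g(t)+\eta(f_1(\bar y)-mt)=\eta\big(f_1(\bar y)-mt/2\big).$$
Hence $\|\hat x-\bar y\|\ge mt/(2\|\xi\|)$. By $(*)$, there is $c>0$ such that
$$g(t)\ge ct^{1+\tau}\qquad(0<t\le\rho). \tag{4.2}$$
On the other hand, (4.1) gives $g(t)=O(t^{1+\gamma})$ as $t\to0$. Therefore $\tau\ge\gamma$.

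*Step 2: the endpoint.* Let $n=1$, and use $a$ as the coordinate of $\bar y+ae$. Fix $\beta\ge0$ and $0<t\le\rho/4$, and put $\eta=4^{-\tau}/K$. The scenario residuals
$$g(a),\qquad l(a)=\phi(a,a+\beta),\qquad k(a)=\phi(a,a-4t)$$
have solutions $0$, $0$ and $4t$, respectively.

By $(*)$, a minimizer $a_1$ of $k+\eta l$ satisfies $a_1\ge3t$, so $l(a_1)\ge3l(t)$ by convexity. Comparing $a_1$ with $t$ gives $2\eta\,l(t)\le k(t)$.

Similarly, a minimizer $a_2$ of $g+\eta k$ satisfies $a_2\le t$, so $k(a_2)\ge k(t)$. Comparing $a_2$ with $4t$ gives $\eta k(t)\le g(4t)$. Together,
$$\phi(t,t+\beta)\le\frac{g(4t)}{2\eta^2}.$$
Combining this with (4.1), we obtain for $0<\sigma\le1/4$ and $0<t\le\rho$
$$\phi(\sigma t,\sigma't)\le\kappa g(t),\qquad\kappa=\frac{(4\sigma)^{1+\gamma}}{2\eta^2}.$$
For small $\sigma$ we have $\kappa<\sigma$. Lemma 4.2, with $(\sigma_1,\kappa_1)=(\sigma,\kappa)$ and $(\sigma_2,\kappa_2)=(0,0)$, then gives $g(t)=O(t^\nu)$ for some $\nu>1+\gamma$. By (4.2), $\tau>\gamma$. □

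The proofs of Theorems 4.3 and 4.4 use only the matrices $\lambda^{-1}I$, $I$ and $\lambda I$. For the D-gap function, $g(t)=(1-1/\alpha)t^2$. So by (4.2) it is not $\tau$-robust for any $\tau<1$.

We can also classify all possible growth rates. Let $\Phi:R_+\to R_+$ be nondecreasing and vanish only at $0$. We say that $\psi$ has *gauge* $\Phi$ if, for some $C\ge1$,
$$C^{-1}\Phi(\|R\|/C)\le\psi\le C\Phi(C\|R\|)\quad\text{on }X\times R^n.$$

**Theorem 4.5.** *The following statements are equivalent.*

(a) *Every nonempty closed convex $S\subseteq R^n$ has an $\alpha$-convex residual with gauge $\Phi$ on $X=R^n$.*

(b) *The set $S=R^n_+$ has such a residual on $X=R^n_+$.*

(c) *There is $\Lambda>1$ such that $\Phi(\Lambda t)\ge2\Lambda^{1+\gamma}\Phi(t)$ for all $t>0$.*

*Proof.* Clearly (a) implies (b).

Assume (b). Take $\bar y=0$ and a coordinate vector $e$, so that $\rho$ may be arbitrarily large. If $C^2\sigma\le1$, then by (4.1) both $\phi(\sigma t,\sigma't)$ and $\phi(\sigma't,\sigma t)$ are at most
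$$C\Phi(C\sigma t)\le C^2g(C^2\sigma t)\le C^2(C^2\sigma)^{1+\gamma}g(t).$$
For small $\sigma$, the last coefficient is less than $\sigma$. Lemma 4.2 shows that $g(t)/t^\nu$ is nondecreasing on $(0,\infty)$ for some $\nu>1+\gamma$. For $\Lambda\ge C^2$ it follows that
$$\Phi(\Lambda t)\ge C^{-1}g(\Lambda t/C)\ge C^{-1}(\Lambda/C^2)^\nu g(Ct)\ge C^{-2}(\Lambda/C^2)^\nu\Phi(t).$$
Taking $\Lambda$ large gives (c).

Assume (c). Choose $p\in(1+\gamma,2]$ with $\Lambda^{p-1-\gamma}\le2$, so that $\Phi(\Lambda t)\ge\Lambda^p\Phi(t)$. The function $m(u)=\sup_{0<s\le u}\Phi(s^{1/p})/s$ is nondecreasing. Iterating the last inequality gives $m(u)\le\Lambda^p\Phi(u^{1/p})/u$. Hence $\Theta(u)=\int_0^um(s)\,ds$ is convex and increasing, and
$$\Phi\big((u/2)^{1/p}\big)\le\Theta(u)\le\Lambda^p\Phi(u^{1/p}).$$
By Theorem 2.3, $\Theta\circ\psi_p$ is $\alpha$-convex with gauge $\Phi$. □

In particular, no $\alpha$-convex residual for the linear complementarity problem has the absolute value or Huber's loss as its gauge.

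**Remark 4.6.** The moment condition in Theorem 3.1 is sharp among residuals that have a gauge. Let $S=R_+$ and $G(x,\omega)=x-c(\omega)$, with $c\ge0$ and $E[c^\gamma]=\infty$. Take any $\alpha$-convex residual with a gauge, and fix $x>0$. The right derivatives at $x$ of the scenario residuals are bounded above. By convexity and Theorem 4.5(c), they are at most $-c_1(c-x)^\gamma$ when $c\ge x+1$, for some $c_1>0$. Their sample averages therefore tend to $-\infty$. So the sample average solutions tend to infinity almost surely.

**Remark 4.7.** The obstruction comes from convexity, since the nonconvex residual $\|R\|$ is $\tau$-robust for every $\tau>0$. To see this, put $t=\|\hat x-x_0\|$ and $d_0=\|x^*(\omega)-x_0\|$. By Lemma 2.1, moving from $x_0$ to $\hat x$ lowers a scenario's residual by at most $\lambda t$. If $d_0\le t/(4\lambda^2)$, the move raises it by at least $t/(2\lambda)$. When $t>0$, optimality of $\hat x$ thus forces $P(d_0>t/(4\lambda^2))\ge1/(1+2\lambda^2)$. This gives (1.2).

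One might hope to give up convexity and still keep every local minimizer global. For residuals that respect reflections, and with random feasible sets, this fails already in dimension one.

**Proposition 4.8.** *Let $n=1$ and $X=R$. Suppose that a continuous residual $\psi^S$ is given for each closed interval $S$, with $\psi^{c-S}(c-x,-v)=\psi^S(x,v)$ for all $c$. Suppose also that all scenario residuals with $M\in\mathcal M_\alpha$ are coercive. If some $\psi^S$ is not $\alpha$-convex, then some instance with at most two scenarios and matrices in $\mathcal M_\alpha$ has a nonglobal local minimizer.*

*Proof.* Let $r$ be a nonconvex scenario residual, with solution $x^*$. If $r$ has another local minimizer, we are done. Otherwise, coercivity implies that $r$ is strictly monotone on each side of $x^*$. It must then fail midpoint convexity on one side, say the right:
$$2r(m)>r(m-h)+r(m+h),\qquad x^*\le m-h<m.$$
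The scenario with feasible set $2m-S$ and mapping $-G(2m-x)$ has the same matrix, and its residual is $r(2m-x)$.

Let $F(x)=r(x)+\eta r(2m-x)$, with $\eta<1$ so close to $1$ that $F(m+h)<F(m)$. The minimum of $F$ on $[m,\infty)$ is attained at a local minimizer $\bar x>m$. Both terms increase beyond $2m-x^*$, so $x^*\le2m-\bar x<\bar x$. Hence
$$F(2m-\bar x)-F(\bar x)=(1-\eta)\big(r(2m-\bar x)-r(\bar x)\big)<0.\qquad\square$$

By Theorem 4.4, such a family has nonglobal local minimizers whenever it is $\tau$-robust on $R_+$ for some $\tau\le\gamma$.

## 5 Application to the Traffic Equilibrium Problem

Let $B$ be the link–route incidence matrix of a network, $\Gamma$ the incidence matrix between routes and origin–destination pairs, and $b(\omega)\ge0$ the demand. The feasible link flows form the polytope
$$S(\omega)=\{BF\mid F\ge0,\ \Gamma^TF=b(\omega)\},$$
which we assume nonempty. With link costs $G(x,\omega)=H(\omega)x+k(\omega)$, the Wardrop equilibria are the solutions of the AVIP on $S(\omega)$. We work with link flows because the route matrix $B^TH(\omega)B$ is singular whenever the columns of $B$ are dependent. This happens in the network of [1], where routes 2 and 5 together use the same links as routes 3 and 4.

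**Corollary 5.1.** *Let $H(\omega)$ be symmetric with $W\preceq H(\omega)\preceq\kappa W$, where $W$ is positive definite and $\kappa>1$. Put $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

(a) *If $\gamma<\tau\le1$ and the equilibrium flows have a finite $\tau$-th moment, there is a convex ER model that satisfies (1.2) in the norm $\|W^{1/2}\cdot\|$. The demand may be random.*

(b) *Let the demand be fixed, with more than one feasible link flow, and let $\tau<\gamma$. Then no residual is both convex and $\tau$-robust over all such matrices $H$ and all $k\in R^n$.*

*Proof.* Replace $x$ by $W^{1/2}x$ and $G$ by $\kappa^{-1/2}W^{-1/2}G$. This preserves the variational inequality. The new matrices are the symmetric ones with spectrum in $[\lambda^{-1},\lambda]$, where $\lambda=\sqrt\kappa$. They satisfy (1.3) and include $\lambda^{-1}I$, $I$ and $\lambda I$. Part (a) now follows from Theorem 3.1. Part (b) follows from the proof of Theorem 4.4, since a polytope with more than one point is not affine. □

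**Example 5.2.** In Sections 5.1 and 5.2 of [1], $H(\omega)=H(0)+50\omega J$ with $\omega\in[0.4,0.6]$. Here $J$ is the diagonal projection onto the two uncertain links. The symmetric matrix $H(0)$ is strictly diagonally dominant, and $H(0)-2J$ is diagonally dominant. Thus $W=H(0.4)$ is positive definite and $W\succeq22J$. It follows that
$$W\preceq H(\omega)\preceq W+10J\preceq\tfrac{16}{11}W.$$
We may therefore take $\gamma=(4-\sqrt{11})/(4+\sqrt{11})\approx0.0934$.

This network has a convex ER model of order $1.2$ with distortion below $1.04$, and one of order $1.1$ with distortion below $1.21$. In the latter model, outliers of probability $\epsilon$ at distance $T$ from a common equilibrium, with the same matrix bounds, move the solution by $O(\epsilon^{10}T)$.

## 6 Conclusion

The constant $\alpha$ that governs the convexity of the D-gap model in [1] also determines how robust a convex ER model on $\mathcal M_\alpha$ can be. On every non-affine feasible set, the critical order of the residual is $1+\gamma$ and the critical moment is $\gamma$. For $1+\gamma<p\le2$, the residual (2.1) attains the least possible distortion.

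Our lower bounds concern residuals that depend only on $x$ and $G(x)$. We have not determined what further evaluations of $G$ can gain. For a given set in dimension $n\ge2$, the endpoint $\tau=\gamma$ of Theorem 4.4 also remains open.
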